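\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{On the sharp threshold for positive quadrature on random nodes,\\ and optimally weighted spherical-radial Fourier features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fourier features approximate a shift-invariant kernel by a quadrature rule, which gives a feature map when its weights are nonnegative. In high dimension the nodes are usually random, and one would like to gain precision by optimizing the weights. We determine what this achieves. Fix a degree $\ell$, let $d\to\infty$, and let $D\sim d^\ell/\ell!$ be the number of moment conditions. We prove that $(2+\varepsilon)D$ independent spherical or Gaussian nodes carry a positive rule of degree $\ell$ with high probability, whereas $(2-\varepsilon)D$ nodes do not. Earlier sufficient conditions had a factor exponential in $\ell$ in place of $2$. We also find the exact limiting error of optimal kernel quadrature on the sphere, with and without the positivity constraint, and the limiting distribution of its weights. For $\ell\ge3$, all results hold as well for nodes taken from random orthogonal matrices. For spherical-radial Fourier features they identify the optimal bandwidth of the spherical kernel, and they show that reweighting orthogonal nodes starts to help at order $d^4$ directions.
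\end{abstract}

\section{Introduction}
Kernel methods are commonly scaled to large datasets by Fourier features. Following Rahimi and Recht \cite{RR}, one discretizes the Bochner integral of the kernel. For the squared exponential kernel this reads
\begin{equation}\label{eq:bochner}
\kappa_\sigma(x,y)=e^{-\frac{\|x-y\|^2}{2\sigma^2}}=\int_{\R^d}\cos\langle\omega,x-y\rangle\,\mathrm d\Lambda_\sigma(\omega)\approx\sum_j b_j\cos\langle\omega_j,x-y\rangle ,
\end{equation}
where $\Lambda_\sigma=\mathcal N(0,\sigma^{-2}\mathrm{Id})$. If $b_j\ge0$, the right-hand side is an inner product of real features. The error of independent sampling can be reduced by making the frequencies orthogonal \cite{Yu}, by requiring exactness on polynomials \cite{DDR}, or by treating radii and directions separately \cite{Mun}.

Belhadji, Zhu and Marzouk \cite{BZM} combined a Gauss--Laguerre radial rule with independent or orthogonal random directions, and bounded the error for uniform spherical weights. They also tested the weights of optimal kernel quadrature (OKQ) on these directions. This gave their most accurate features in dimension $4$, but not in dimension $16$. They left open a sharp analysis of OKQ and the choice of its bandwidth, and they pointed out that its weights may be negative. Behind the last point is a basic question of numerical integration: how many random nodes are needed before a polynomially exact rule with positive weights exists at all?

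In this work we answer these questions for fixed degree and $d\to\infty$. Positivity costs exactly a factor of two over the number $D$ of moment conditions, whatever the degree. For independent nodes, a theorem of Wagner and Welzl \cite{WW} rules out a smaller factor. The best sufficient condition known to us was $C^\ell D$ nodes \cite{HOL}. We then compute the error and the weights of OKQ at each scale $M\asymp d^\ell$, for real and for nonnegative weights.

The number $2$ is the one in Wendel's theorem \cite{Wen} on centrally symmetric random vectors. Vectors of polynomials are not symmetric: a centered polynomial of high degree can be positive on almost the whole sphere. Our main observation is that the particular polynomial selected by the dual problem has an almost constant gradient norm. It is close to an eigenfunction of the Laplacian, so its values are asymptotically Gaussian. This is enough to close a leave-one-out analysis.

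\paragraph{Notation}
We write $\int f$, $\|f\|_q$ and $\|f\|=\|f\|_2$ for the integral and the norms under the uniform probability on $\Sp$. The space $\cH_k$ of spherical harmonics of degree $k$ has dimension $N(d,k)\sim d^k/k!$, and $P_k$ is the corresponding Gegenbauer polynomial with $P_k(1)=1$. The letter $G$ denotes a standard normal variable and $\Phi$ its distribution function. Limits are taken as $d\to\infty$, and w.h.p.\ means with probability tending to one. Constants $c,C$ do not depend on $d$.

\medskip
Section~\ref{sec:main} states the results and Section~\ref{sec:related} compares them with earlier work. The proofs are in the appendices.

\section{Main results}\label{sec:main}
We first describe the nodes and the error criterion. We then treat the existence of positive weights, the precision of the optimal weights, and the consequences for Fourier features.

\subsection{A family of weighted spherical quadrature rules}
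Fix an integer $\ell$. The nodes $\theta_1,\dots,\theta_M\in\Sp$ come in independent blocks of size $s$, in one of two ways.
\begin{itemize}
\item \emph{Monte Carlo (MC).} Here $s=1$, the nodes are uniform, and $\ell\ge1$.
\item \emph{Orthogonal Monte Carlo (OMC).} Here $s=d$ divides $M$, a block consists of the columns of a Haar orthogonal matrix, and $\ell\ge3$.
\end{itemize}
A restriction on $\ell$ is needed for OMC, since one block already integrates $\cH_2$ exactly. Unless stated otherwise, every result holds for both schemes.

For $b\in\R^M$ put $E_k(b)=\sum_{i,j}b_ib_jP_k(\langle\theta_i,\theta_j\rangle)\ge0$. A \emph{spectrum} is an array $a=(a_{k,d})_{k\ge1}$ of nonnegative numbers such that $\sum_k|a_{k,d}-a_k|\to0$ for a summable sequence $(a_k)$. We set
\[
\cE_a(b)=\sum_{k\ge1}a_{k,d}E_k(b),\qquad a_>=\sum_{k>\ell}a_k .
\]
When $\sum_jb_j=1$, this is the squared worst-case error of the rule $\sum_jb_j\delta_{\theta_j}$ for the kernel $a_{0,d}+\sum_{k\ge1}a_{k,d}P_k(\langle\cdot,\cdot\rangle)$. We minimize it among weights of sum one. The unconstrained OKQ weights of \cite{BZM} equal the real minimizer $\hat b$ times $a_{0,d}/(a_{0,d}+\cE_a(\hat b))$. If $a_{0,d}\ge c$, this factor is $1-O(1/M)$ in probability and changes none of the limits in probability below.

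\subsection{On the existence of positive weights}

\begin{thm}\label{thm:threshold}
Let $I\subseteq\{1,\dots,\ell\}$ contain $\ell$, let $V=\bigoplus_{k\in I}\cH_k$, and let $D=\dim V$. Assume that $M/D\to\gamma\in(0,\infty)$.
\begin{enumerate}
\item[(i)] If $\gamma>2$, then w.h.p.\ there are weights $b_j>0$ of sum one such that $\sum_jb_ju(\theta_j)=\int u$ for all $u\in V$.
\item[(ii)] If $\gamma<2$, then w.h.p.\ there are no such weights, even if zeros are allowed.
\end{enumerate}
Both statements also hold for the standard Gaussian measure on $\R^d$, all polynomials of degree at most $\ell$, and the nodes $\omega_j=R_j\theta_j$, where the $R_j$ are independent chi variables with $d$ degrees of freedom, independent of the directions.
\end{thm}

The Gaussian nodes are those of random Fourier features and of orthogonal random features. The case $I=\{2\}$ says that independent random vectors in $\R^d$ can be rescaled into a tight frame once their number exceeds $(1+\varepsilon)d^2$, and not below $(1-\varepsilon)d^2$. The probability of this event was studied in \cite{CKOPW}.

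\subsection{On the precision of the optimal weights}
Let $\phi(t)=t$ for real weights and $\phi(t)=t_+=\max(t,0)$ for nonnegative weights. For $\tau\ge0$ define
\[
m_0(\tau)=\E\,\phi'(\tau+G),\qquad m_1(\tau)=\E\,\phi(\tau+G),\qquad m_2(\tau)=\E\,\phi(\tau+G)^2 .
\]
By Lemma~\ref{lem:scalar}, for all $\gamma,\lambda>0$ there is a unique $\tau>0$ such that
\begin{equation}\label{eq:tau}
\Big(\sqrt{\gamma m_2(\tau)}-1\Big)_+\Big(1-m_0(\tau)\sqrt{\gamma/m_2(\tau)}\Big)_+=\lambda .
\end{equation}

\begin{thm}\label{thm:okq}
Let $a$ be a spectrum with $a_\ell>0$ and $a_>>0$. Let $I=\{k\le\ell:a_k>0\}$, and assume that $a_{k,d}=0$ for the other $k\in\{1,\dots,\ell\}$. Let $\hat b$ minimize $\cE_a$ among real, respectively nonnegative, weights of sum one. Assume that $M/N(d,\ell)\to\gamma\in(0,\infty)$, and let $\tau$ solve \eqref{eq:tau} with $\lambda=a_>/a_\ell$. The following limits hold in probability.
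\begin{enumerate}
\item[(i)] The empirical distribution of $M\hat b_1,\dots,M\hat b_M$ converges, in quadratic Wasserstein distance, to the law of $\phi(\tau+G)/m_1(\tau)$.
\item[(ii)] For every spectrum $c$ with $c_{k,d}=0$ for $k\in\{1,\dots,\ell\}\setminus I$, and in particular for $c=a$,
\begin{equation}\label{eq:limit}
M\,\cE_c(\hat b)\longrightarrow\frac{c_\ell\big(\sqrt{m_2(\tau)}-\sqrt\gamma\,m_0(\tau)\big)^2+c_>\,m_2(\tau)}{m_1(\tau)^2}.
\end{equation}
\end{enumerate}
\end{thm}

Thus, at each of these scales, a fraction $\Phi(-\tau)>0$ of the real OKQ weights is negative. Real weights remove the degrees in $I$ below $\ell$, but they inflate the higher degrees by the factor $m_2/m_1^2=1+\tau^{-2}$. This factor diverges when $\gamma=1$ and $\lambda\to0$. For nonnegative weights it never exceeds $\pi$ (Lemma~\ref{lem:scalar}), so positivity also protects against a badly chosen kernel.

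The budgets between two scales are covered by the next statement.

\begin{cor}\label{cor:plateau}
Let $a$ be as in Theorem~\ref{thm:okq}, and let $e(M)=M\,\E\min_b\cE_a(b)$, for either class of weights. If $M/d^\ell\to0$, then $\liminf e(M)\ge a_\ell+a_>$. If $M/d^\ell\to\infty$, then $\limsup e(M)\le a_>$.
\end{cor}

For instance, if all $a_k$ are positive and $d^\ell\ll M\ll d^{\ell+1}$, then $e(M)\to a_>$ for both classes. In this range positivity has no asymptotic cost.

\subsection{On the design of weighted Fourier features}
Let $\sum_{i\le M_R}\alpha_i\delta_{\xi_i}$ be the Gaussian quadrature for the density $\xi^{d/2-1}e^{-\xi}/\Gamma(d/2)$, and let $r_i=\sqrt{2\xi_i}/\sigma$. The spherical-radial approximation of \cite{BZM} is
\[
\hat\kappa(x,y)=\sum_{i=1}^{M_R}\sum_{j=1}^M\alpha_ib_j\cos\big(r_i\langle\theta_j,x-y\rangle\big).
\]
Fix $t>0$, and let $\mathcal R(b)$ be the mean of $|\hat\kappa-\kappa_\sigma|^2$ over all directions of $x-y$, at $\|x-y\|^2=t\sigma^2$. The symmetrized OKQ of \cite{BZM} uses the nodes $\pm\theta_j$ and a Gaussian kernel of bandwidth $\sigma_{\mathbb S}$ on the sphere. Opposite nodes give the same cosine and receive the same weight. After merging them, this is OKQ on $\theta_1,\dots,\theta_M$ for the kernel $\cosh(\langle\theta,\theta'\rangle/\sigma_{\mathbb S}^2)$.

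\begin{cor}\label{cor:features}
Let $c_k=e^{-t}t^k/k!$ for even $k$ and $c_k=0$ for odd $k$. Fix $M_R$, and consider either class of weights.
\begin{enumerate}
\item[(i)] Let $\ell$ be even, $M_R>\ell/2$, and $M/N(d,\ell)\to\gamma\in(0,\infty)$. For the symmetrized OKQ weights, $M\mathcal R(\hat b)$ converges in probability to the right-hand side of \eqref{eq:limit}, with $\lambda=\sum_{j\ge1}\sigma_{\mathbb S}^{-4j}\,\ell!/(\ell+2j)!$.
\item[(ii)] For all such $\ell$ and $\gamma$, the unique bandwidth that minimizes this limit is
\[
\sigma_{\mathbb S}=\sigma/\|x-y\| .
\]
With this bandwidth, the limit equals that of $M\min_b\mathcal R(b)$.
\item[(iii)] For OMC with $M=o(d^4)$ and $M_R\ge2$, uniform weights are asymptotically optimal. Both $M\,\E\mathcal R(\one/M)$ and $M\,\E\min_b\mathcal R(b)$ tend to $e^{-t}(\cosh t-1-t^2/2)$.
\end{enumerate}
\end{cor}

Part (iii) is consistent with the observation in \cite{BZM} that the advantage of OKQ disappears as the dimension grows.

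\section{Related work}\label{sec:related}

\paragraph{Positive rules on random nodes}
Sampling nodes and then solving for nonnegative weights was used for kernel features in \cite{DDR} and studied in general in \cite{Hay21}. It succeeds when the origin lies in a random convex hull. Wendel \cite{Wen} computed the probability of this event for symmetric laws, and Wagner and Welzl \cite{WW} showed that no absolutely continuous law does better. For independent nodes, Theorem~\ref{thm:threshold}(ii) is therefore essentially known. Our contributions are part (i), and both parts for orthogonal nodes. Hayakawa, Lyons and Oberhauser \cite{HLO} bounded the required number of nodes through the Tukey depth. Together with hypercontractivity, this gives $C^\ell D$ for polynomials \cite{HOL}.

\paragraph{Kernel quadrature}
Rates for optimal real weights on random nodes are given in \cite{Bach,EGO}. Positive weights are treated in \cite{HOL22} and, more recently, in \cite{Hay26,NSU}. This literature is concerned with bounds and rates for general kernels or function spaces. We do not know of an earlier exact high-dimensional limit for nonnegative weights, or for orthogonal nodes.

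\paragraph{Kernel matrices in the polynomial regime}
The separation of a kernel matrix into low degrees and a multiple of the identity is due to \cite{GMMM}. The Marchenko--Pastur behavior at $M\asymp d^\ell$ is analyzed in \cite{Mis,HL}. The case of real weights and independent nodes in Theorem~\ref{thm:okq} is close to these works. The nonnegative case is not a spectral problem.

\paragraph{Gaussian models and universality}
With Gaussian vectors in place of polynomials, our problem belongs to the theory of the perceptron \cite{Gar} and of projected orthants \cite{DT}. Universality theorems such as \cite{MS} require a central limit theorem along all admissible parameter directions, which fails for polynomials. In ellipsoid fitting, \cite{BM} obtain one by constraining the spectrum of the quadratic form. We prove normality for the unconstrained optimizer, in every degree. We use the leave-one-out method of El Karoui \cite{EK} and Meckes's form of Stein's method for eigenfunctions \cite{Mec}. The link between the two is the Efron--Stein estimate \eqref{eq:ES}.

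\section{Conclusion}
In high dimension, random nodes carry a positive rule of a given degree as soon as they are twice as numerous as the moment conditions. The precision of their optimal weights is governed by the single equation \eqref{eq:tau}, which also settles the choice of the spherical bandwidth for Fourier features. All results are asymptotic, with the degree fixed. We have not determined the width of the transition at $M=2D$, or how fast the degree may grow with the dimension.

\appendix

\section{Spherical harmonics}\label{sec:harm}
We refer to \cite{AH} for the classical identities. Throughout the appendices, $V$ and $D$ are as in Theorem~\ref{thm:threshold}, and $\Pi$ is the projection of $V$ onto the degrees below $\ell$. Its rank is $O(D/d)$. In both sampling schemes,
\begin{equation}\label{eq:block}
s/\sqrt D=O(d^{-1/2}).
\end{equation}
We have $P_k(0)=0$ for odd $k$, $P_2(0)=-1/(d-1)$, and $|P_k(0)|\le3/(d^2-1)$ for $k\ge3$.

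\paragraph{Moments}
By hypercontractivity \cite{Bec}, a polynomial $f$ of degree at most $k$ satisfies
\begin{equation}\label{eq:hyper}
\|f\|_q\le C_k\,q^{k/2}\|f\|\quad(q\ge2),\qquad\text{and hence}\qquad\|f\|\le C_k'\|f\|_1 .
\end{equation}
The same holds for the Gaussian measure. The first bound remains true if $\|f\|_q$ is taken on an equator $\Sp\cap e^\perp$. To see this, let $g(z)$ be the mean of $f^2$ on $\{\sqrt d\langle\theta,e\rangle=z\}$. It is a polynomial of degree at most $2k$, nonnegative on $[-1,1]$, where the density of $\sqrt d\langle\theta,e\rangle$ is bounded below. By equivalence of norms, $g(0)\le C\|f\|^2$. Now apply \eqref{eq:hyper} on the equator.

\paragraph{The reproducing kernel}
Define $Y(\theta)\in V$ by $u(\theta)=\langle u,Y(\theta)\rangle$. Put $Y_i=Y(\theta_i)$, and let $\bY:V\to\R^M$ be evaluation at the nodes. We have $\int Y=0$, $\int Y\otimes Y=\mathrm{Id}$ and $\|Y(\theta)\|^2=D$. For a unit tangent vector $e$,
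\begin{equation}\label{eq:dY}
\|\partial_eY(\theta)\|^2=\sum_{k\in I}N(d,k)\frac{k(k+d-2)}{d-1}\le CD .
\end{equation}
So $\langle Y,AY\rangle/D$ is $C\|A\|$-Lipschitz for any operator $A$, and concentration on the sphere gives
\begin{equation}\label{eq:quadform}
\big\|D^{-1}\langle Y,AY\rangle-D^{-1}\tr A\big\|_q\le C_q\|A\|\,d^{-1/2}.
\end{equation}

\paragraph{Gradients}
Let $\mu=\ell(\ell+d-2)$ be the eigenvalue of $-\Delta_{\mathbb S}$ on $\cH_\ell$. From now on $\Gamma(u,v)=\langle\nabla u,\nabla v\rangle/\mu$, with spherical gradients. For $u,v\in V$,
\begin{gather}
0\le\|u\|^2-\textstyle\int\Gamma(u,u)\le\|\Pi u\|^2,\qquad\|u+\Delta_{\mathbb S}u/\mu\|\le\|\Pi u\|,\label{eq:eig}\\
\|\Gamma(v,\cdot)\|_{V\to L^2}\le C\|v\|,\qquad\|\Gamma(v,\cdot)\|_{\mathrm{HS}}^2\le C\|v\|^2D/d.\label{eq:gamma}
\end{gather}
The first line follows by expanding in harmonics. The operator bound follows from $\Gamma(u,v)^2\le\Gamma(u,u)\Gamma(v,v)$ and \eqref{eq:hyper}, since $\Gamma(u,u)$ is a nonnegative polynomial of degree at most $2\ell$. The squared Hilbert--Schmidt norm equals $\mu^{-2}\int\|\partial_{\nabla v}Y\|^2$, which is at most $CD\|v\|^2/\mu$ by \eqref{eq:dY}.

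\section{Proofs}
We write $X\prec\epsilon$, or $X=O_\prec(\epsilon)$, if $(\E|X|^q)^{1/q}\le d^{o(1)}\epsilon$ for every fixed $q$, uniformly in the indices involved. This relation is preserved by products and by maxima over polynomially many indices. We write $X\simeq X'$ if $(\log d)^K(X-X')\to0$ in probability for every $K$.

\subsection{The dual polynomial}\label{sec:dual}
Assume $\gamma_d:=M/D\to\gamma\in(0,\infty)$. Let $\lambda$ be either a positive constant or $(\log d)^{-4\ell-12}$, and let $\eta=e^{-\sqrt{\log d}}$. Thus $1/\lambda$ and $1/\eta$ are $d^{o(1)}$, and $\eta\simeq0$. Let $\phi_\eta$ and $\psi$ be the convolutions of $\phi$ and $\phi^2/2$ with the uniform law on $[-\eta,\eta]$. Then $\psi'=\phi_\eta$, $0\le\phi_\eta-\phi\le\eta$ and $0\le\phi_\eta'\le1$. Moreover $\phi_\eta'$ is $\eta^{-1}$-Lipschitz, and $\phi_\eta=\phi$ outside $(-\eta,\eta)$.

Let $\hat u$ be the minimizer over $V$ of the $\lambda$-strongly convex function
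\[
F(u)=\frac\lambda2\|u\|^2+\frac1D\sum_{i=1}^M\psi\big(1-u(\theta_i)\big).
\]
Comparison with $u=0$ gives $\|\hat u\|^2\le C/\lambda$. Define
\begin{gather*}
w_i=\phi_\eta(1-\hat u(\theta_i)),\qquad p_i=\phi_\eta'(1-\hat u(\theta_i)),\\
\hat H=\lambda\,\mathrm{Id}+\frac1D\sum_ip_iY_i\otimes Y_i,\qquad\chi=\frac1D\tr\hat H^{-1},\qquad x_i=\hat u(\theta_i)-\chi w_i .
\end{gather*}
By Jensen's inequality, $(\lambda+\gamma_d)^{-1}\le\chi\le\lambda^{-1}$. The optimality condition is
\begin{equation}\label{eq:stat}
\sum_iw_iY_i=\lambda D\,\hat u .
\end{equation}

For $z\ge0$, let $W_z(x)$ be the unique solution $w$ of $w=\phi_\eta(1-x-zw)$. By monotonicity, $W_z$ is $1$-Lipschitz and $|W_z(x)|\le|\phi_\eta(1-x)|$. Consequently $|W_z(x)-W_{z'}(x)|\le|z-z'|\,|\phi_\eta(1-x)|$. We have $w_i=W_\chi(x_i)$. Comparing with the same equation for $\phi$ gives
\begin{equation}\label{eq:w}
\Big|w_i-\frac{\phi(1-x_i)}{1+\chi}\Big|\le\eta .
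\end{equation}

\begin{proposition}\label{prop:dual}
There is a deterministic $\nu=\nu_d$, with $c\le\nu^2\le C/\lambda$, such that the following hold.
\begin{enumerate}
\item[(a)] $\|\hat u\|\simeq\nu$. W.h.p., $\|\Pi\hat u\|\le d^{-1/3}$ and $\max_i|x_i|\le(1+\nu)(\log d)^\ell$.
\item[(b)] $M^{-1}\sum_ih(x_i)\simeq\E h(\nu G)$ for every deterministic $h=h_d$ whose supremum norm and Lipschitz constant are at most $d^{o(1)}$.
\item[(c)] With $m_0$ and $m_2$ evaluated at $\tau_d=1/\nu$,
\begin{equation}\label{eq:fixed}
1/\chi\simeq\sqrt{\gamma_dm_2}-1,\qquad\lambda\chi\simeq1-m_0\sqrt{\gamma_d/m_2}.
\end{equation}
\end{enumerate}
\end{proposition}

By (a) and truncation at $|x|=1/\eta$, part (b) extends to continuous piecewise quadratic functions. We will also use that $\mathbb P(|1-\nu G|\le\epsilon)\le C\epsilon$, uniformly in $\nu\ge0$.

\begin{proof}
\emph{Step 1: removing a block.}
Fix a block $B$. Let $F_B,v,H,\chi_B$ be the analogues of $F,\hat u,\hat H,\chi$ without the nodes of $B$. They are independent of these nodes, and $\|v\|^2\le C/\lambda$. Put $\delta=\hat u-v$ and
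\[
K_{ij}=D^{-1}\langle Y_i,H^{-1}Y_j\rangle,\qquad\hat K_{ij}=D^{-1}\langle Y_i,\hat H^{-1}Y_j\rangle .
\]
For $i\in B$ and $j\ne i$,
\begin{equation}\label{eq:K}
v(\theta_i)\prec1,\qquad K_{ii}-\chi_B\prec d^{-1/2},\qquad K_{ij}\prec D^{-1/2}.
\end{equation}
The first two bounds follow from \eqref{eq:hyper} and \eqref{eq:quadform}. For the third, $K_{ij}$ is the value at $\theta_i$ of the polynomial $H^{-1}Y_j/D$, whose norm is at most $1/(\lambda\sqrt D)$. Given $\theta_j$ and the other blocks, $\theta_i$ is uniform on the sphere if $j\notin B$, and uniform on the equator orthogonal to $\theta_j$ if $j\in B$. In both cases \eqref{eq:hyper} applies.

Lemma~\ref{lem:op} gives $\|\bY\|\prec\sqrt D$. By strong convexity,
\begin{equation}\label{eq:delta}
\|\delta\|\le\frac1{\lambda D}\Big\|\sum_{i\in B}\phi_\eta(1-v(\theta_i))Y_i\Big\|\prec\sqrt{s/D},\qquad\sum_{j=1}^M\delta(\theta_j)^2\prec s .
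\end{equation}
In particular $\sum_{i\in B}w_i^2\prec s$ and $\sum_{i\in B}|w_i|\prec s$. Subtracting the optimality conditions of $\hat u$ and $v$ gives
\[
H\delta=\frac1D\sum_{i\in B}w_iY_i+\frac1D\sum_{j\notin B}\zeta_jY_j,\qquad|\zeta_j|\le\delta(\theta_j)^2/\eta .
\]
Apply $H^{-1}$ and evaluate at $\theta_i$, $i\in B$. Since $\sum_j|\zeta_j|\prec s$, the bounds \eqref{eq:K} and \eqref{eq:block} yield
\begin{equation}\label{eq:self}
\delta(\theta_i)=K_{ii}w_i+O_\prec(d^{-1/2}).
\end{equation}
Thus $w_i=W_{K_{ii}}\big(v(\theta_i)+O_\prec(d^{-1/2})\big)$. With $g=W_{\chi_B}\circ v$, we obtain
\begin{equation}\label{eq:wg}
w_i\prec1,\qquad w_i=g(\theta_i)+O_\prec(d^{-1/2})\qquad(i\in B).
\end{equation}

Next let $\tilde\delta=D^{-1}H^{-1}\sum_{i\in B}w_iY_i$. Then $\sum_j\tilde\delta(\theta_j)^2\prec s$, and $\tilde\delta(\theta_j)\prec d^{-1/2}$ for $j\notin B$. With the $w_i$ held fixed, $\hat u$ minimizes $F_B(u)-D^{-1}\sum_{i\in B}w_iu(\theta_i)$. The gradient of this function at $v+\tilde\delta$ is $D^{-1}\sum_{j\notin B}\tilde\zeta_jY_j$, where $|\tilde\zeta_j|\le\tilde\delta(\theta_j)^2/\eta$, so that $\|\tilde\zeta\|_2\prec\sqrt{s/d}$. Strong convexity and \eqref{eq:wg} give
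\begin{equation}\label{eq:incr}
\Big\|\delta-\frac1DH^{-1}\sum_{i\in B}g(\theta_i)Y_i\Big\|\prec\sqrt{\frac s{Dd}} .
\end{equation}

Finally, $\hat H-H=D^{-1}\sum_je_jY_j\otimes Y_j$, where $e_j=p_j$ on $B$ and $|e_j|\le|\delta(\theta_j)|/\eta$ elsewhere. Hence $\|e\|_2\prec\sqrt s$ and $|\chi-\chi_B|\le\|e\|_1/(\lambda^2D)\prec d^{-1/2}$. For $i\in B$, the resolvent identity gives
\[
K_{ii}-\hat K_{ii}=\sum_j\hat K_{ij}e_jK_{ji}=\hat K_{ii}p_iK_{ii}+O_\prec(\sqrt{s/D}),
\]
by \eqref{eq:K}, the Cauchy--Schwarz inequality and $\|\hat K\|\prec1$. Together with \eqref{eq:self}, this shows that for $i\in B$
\begin{equation}\label{eq:cavity}
\hat K_{ii}=\frac\chi{1+p_i\chi}+O_\prec(d^{-1/2}),\qquad x_i=v(\theta_i)+O_\prec(d^{-1/2}).
\end{equation}

\emph{Step 2: the gradient of $\hat u$ has almost constant norm.}
The law of $\hat u$ is rotation invariant. Hence $\E\Pi\hat u=0$, and $\E\Gamma(\hat u,\hat u)$ is a constant function. Call its value $\nu^2$; it is at most $C/\lambda$. We claim that
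\begin{equation}\label{eq:ES}
\E\|\Gamma(\hat u,\hat u)-\nu^2\|^2+\E\|\Pi\hat u\|^2\le d^{-1+o(1)}.
\end{equation}
Let $Z(u)$ be $\Gamma(u,u)$ or $\Pi u$, and let $L$ be $2\Gamma(v,\cdot)$ or $\Pi$ accordingly. In both cases $\|L\|\le d^{o(1)}$ and $\|L\|_{\mathrm{HS}}^2\le d^{o(1)}D/d$, by \eqref{eq:gamma} and the bound on the rank of $\Pi$. Also $\|Z(\hat u)-Z(v)-L\delta\|\le C\|\delta\|^2\prec s/D$. With $A=LH^{-1}$, \eqref{eq:incr} therefore gives, in the norm of $L^2(\Sp)$,
\[
Z(\hat u)=Z(v)+\frac1D\sum_{i\in B}g(\theta_i)AY_i+O_\prec\Big(\sqrt{\frac s{Dd}}\Big).
\]
Condition on the other blocks. By Lemma~\ref{lem:BL}, the middle term has total variance at most
\[
\frac{2s}{D^2}\int g^2\|AY\|^2\le\frac{Cs}{D^2}\|g\|_4^2\,\|A\|_{\mathrm{HS}}^2\le d^{o(1)}\frac s{Dd}.
\]
Here we used \eqref{eq:hyper} for $v$, and for the nonnegative polynomial $\|AY\|^2$, whose integral is $\|A\|_{\mathrm{HS}}^2$. So the expected conditional variance of $Z(\hat u)$ is at most $d^{o(1)}s/(Dd)$. The Efron--Stein inequality, applied to each coordinate and summed over the $M/s$ blocks, proves \eqref{eq:ES}.

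The first two claims of (a) follow from \eqref{eq:ES} and \eqref{eq:eig}. For the third, apply \eqref{eq:hyper} with $q=\log M$ and a union bound to the variables $v(\theta_i)/\|v\|$. Then use \eqref{eq:delta} and \eqref{eq:cavity}.

\emph{Step 3: normality.}
Let $h$ be $1$-Lipschitz and $\nu>0$. Stein's equation $\nu^2f'(x)-xf(x)=h(x)-\E h(\nu G)$ has a solution with $|f|\le2$ and $|f'|\le1/\nu$ \cite[Lemma 2.4]{CGS}. Integration by parts gives $\int f'(u)\Gamma(u,u)=-\int f(u)\Delta_{\mathbb S}u/\mu$. By \eqref{eq:eig},
\[
\Big|\int h(\hat u)-\E h(\nu G)\Big|\le\nu^{-1}\|\Gamma(\hat u,\hat u)-\nu^2\|+2\|\Pi\hat u\| .
\]
If $\nu\le d^{-1/4}$, we use instead the trivial bound $\|\hat u\|+\nu$. In both cases, \eqref{eq:ES} and \eqref{eq:delta} give
\begin{equation}\label{eq:clt}
\E\Big|\int h(v)-\E h(\nu G)\Big|\le d^{-1/4+o(1)}.
\end{equation}

Now take $h$ as in (b), centered so that $\E h(\nu G)=0$, and let $X=M^{-1}\sum_ih(x_i)$. Let $X_B$ be the same sum for the problem without $B$. By \eqref{eq:delta}, \eqref{eq:wg} and the bound on $\chi-\chi_B$, we have $X-X_B\prec d^{-1/2}$. For $i\in B$, \eqref{eq:cavity} and independence give
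\[
\E[Xh(x_i)]=\E\Big[X_B\int h(v)\Big]+O(d^{-1/2+o(1)}).
\]
Averaging over $i$ and using \eqref{eq:clt} gives $\E X^2\le d^{-1/4+o(1)}$. This proves (b).

\emph{Step 4: the scalar equations.}
Put $\rho=\chi/(1+\chi)$, so that $\rho\ge c$. The trace of $\hat H^{-1}\hat H$ gives $1=\lambda\chi+D^{-1}\sum_ip_i\hat K_{ii}$. We have $p_i=\phi'(1-x_i)\in\{0,1\}$ unless $|1-x_i|\le\eta(1+1/\lambda)$. Apply (b) to piecewise linear upper and lower approximations of $\phi'(1-\cdot)$, with transitions of width of order $\eta(1+1/\lambda)$. With \eqref{eq:cavity}, we obtain
\begin{equation}\label{eq:one}
\lambda\chi+\gamma_d\,\rho\,\E\phi'(1-\nu G)\simeq1 .
\end{equation}
The inner product of \eqref{eq:stat} with $\hat u$ gives $\lambda\|\hat u\|^2=D^{-1}\sum_iw_i(x_i+\chi w_i)$. By \eqref{eq:w}, (a), (b) and Gaussian integration by parts,
\[
\lambda\nu^2\simeq-\frac{\gamma_d\nu^2}{1+\chi}\E\phi'(1-\nu G)+\frac{\gamma_d\chi}{(1+\chi)^2}\E\phi(1-\nu G)^2 .
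\]
Multiply by $\chi$ and use \eqref{eq:one}. This gives $\nu^2\simeq\gamma_d\rho^2\,\E\phi(1-\nu G)^2$. The last expectation is at least $1$ by Jensen's inequality, so $\nu^2\ge c$. Dividing by $\nu^2$ gives $1/\rho\simeq\sqrt{\gamma_dm_2(\tau_d)}$. This is the first relation in \eqref{eq:fixed}, and \eqref{eq:one} becomes the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}
Take $\phi(t)=t_+$ and $\lambda=(\log d)^{-4\ell-12}$, and let $\gamma\ne2$. If $\tau_d\to0$ along a subsequence, the right-hand sides in \eqref{eq:fixed} tend to $\sqrt{\gamma/2}-1$ and $1-\sqrt{\gamma/2}$. One of these is negative, which is impossible. Hence $\nu\le C$. By Lemma~\ref{lem:scalar}, $m_2\ge1/2$ and $m_2/m_0^2\ge2$. Therefore, w.h.p.,
\begin{equation}\label{eq:dich}
1/\chi\ge\sqrt{\gamma/2}-1-o(1),\qquad\lambda\chi\ge1-\sqrt{\gamma/2}-o(1).
\end{equation}

\paragraph{The case $\gamma<2$.}
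Here $\chi\ge c/\lambda$. By \eqref{eq:w} and Proposition~\ref{prop:dual}(a), w.h.p.\ every $i$ satisfies
\[
1-\hat u(\theta_i)\le w_i\le\eta+C\lambda(\log d)^\ell<1 .
\]
So $\hat u$ is positive at every node, while $\int\hat u=0$. No nonnegative weights of sum one integrate it.

\paragraph{The case $\gamma>2$.}
Split the blocks into two groups, the first with $(\gamma'+o(1))D$ nodes, where $2<\gamma'<\gamma$. Construct $\hat u$ from the first group alone; the index $i$ below runs over that group. By \eqref{eq:dich}, $\chi\le C$ w.h.p. We show that the set
\[
T=\{u\in V:\ \|u\|=1,\ u(\theta_i)\le0\text{ for all }i\}
\]
is small. Put $\epsilon=\lambda^{1/4}$. For every $u\in T$, \eqref{eq:stat} gives
\begin{equation}\label{eq:l1}
\sum_iw_i|u(\theta_i)|=-\lambda D\langle\hat u,u\rangle\le C\epsilon^4D .
\end{equation}
If $p_i>0$ and $w_i<\epsilon$, then $-\eta<1-\hat u(\theta_i)<\epsilon$, and hence $|1-x_i|\le C\epsilon$. By Proposition~\ref{prop:dual}(b), w.h.p.\ there are at most $C\epsilon D$ such indices. By \eqref{eq:l1}, at most $C\epsilon D$ indices have $w_i\ge\epsilon$ and $|u(\theta_i)|>\epsilon^2$. So each $u\in T$ admits a set $S$ with $|S|\le C\epsilon D$ such that
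\[
\langle u,H_Su\rangle\le C\epsilon^4,\qquad H_S:=\lambda\,\mathrm{Id}+\frac1D\sum_{i\notin S}p_iY_i\otimes Y_i .
\]
The operator $\hat H$ has at most $\epsilon\chi D$ eigenvalues below $\epsilon$. By interlacing, $H_S$ has at most $C\epsilon D$. The vector $u$ lies within $C\epsilon^{3/2}$ of the span of the corresponding eigenvectors. Count the possible sets $S$, and take an $\epsilon$-net of the unit ball of each span. This covers $T$ by $\exp(C\epsilon\log(1/\epsilon)D)=e^{o(D)}$ balls of radius $C\epsilon\le(\log d)^{-\ell-2}$.

Condition on the first group and apply Lemma~\ref{lem:small} to the second. W.h.p., every $u\in T$ is positive at some node of the second group. So no nonzero $u\in V$ is nonpositive at all $M$ nodes. By Stiemke's theorem of the alternative, $\sum_jb_jY_j=0$ for some strictly positive $b$, which we normalize.

\paragraph{The Gaussian measure.}
For $\gamma<2$, use $I=\{\ell\}$. The homogeneous harmonic extension of $\hat u$ is a centered polynomial that is positive at every $\omega_j$.

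For $\gamma>2$, use $I=\{1,\dots,\ell\}$ and the same two groups. Write $\omega=\sqrt d\,\varrho\,\theta$. W.h.p.\ all $\varrho_j$ lie in $[1/2,2]$. Let $V'$ be the space of centered polynomials of degree at most $\ell$, with the Gaussian $L^2$ norm. It is the orthogonal sum of $\varrho^\ell\cH_\ell$ and of boundedly many spaces $g(\varrho)\cH_k$ with $0\le k<\ell$. Here $\E g^2=1$, and $\E g=0$ if $k=0$. Each $g$ satisfies the moment bound \eqref{eq:hyper}, because $g(\varrho)y(\theta)$, $y\in\cH_k$, is a polynomial with independent factors.

For such a pair $(g,k)$, consider the vector $\sum_iw_i\varrho_i^{-\ell}g(\varrho_i)Y^{(k)}(\theta_i)$, where $Y^{(k)}$ reproduces $\cH_k$. Given the directions, its total variance is at most $CN(d,k)\sum_iw_i^2\prec D^2/d$. For $k\ge1$ its conditional mean has norm at most $CD\|\Pi\hat u\|$, by \eqref{eq:stat}. For $k=0$ the mean is $O(d^{-1/2})\sum_iw_i$, since $\E[g\varrho^{-\ell}]=\E[g(\varrho^{-\ell}-1)]$. So these vectors have norm $O(Dd^{-1/3})$ w.h.p. Using \eqref{eq:stat} on $\varrho^\ell\cH_\ell$, we get
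\[
\Big|\sum_iw_i\varrho_i^{-\ell}u(\omega_i)\Big|\le C\lambda D\qquad\text{for all unit }u\in V'.
\]
This replaces \eqref{eq:l1}.

On the subspace $\varrho^\ell\cH_\ell$, of codimension $O(D/d)$, the quadratic form $\lambda\|u\|^2+D^{-1}\sum_ip_iu(\omega_i)^2$ dominates a constant multiple of the form of $\hat H$. So it has $O(\epsilon D)$ eigenvalues below $\epsilon$ on $V'$, and the covering argument is unchanged.

It remains to check the three inputs of Lemma~\ref{lem:small} for $V'$. Hypercontractivity holds. Lemma~\ref{lem:BL} holds after averaging over the radii. The evaluation operator has norm at most $(\log d)^{\ell+1}\sqrt D$ w.h.p., by Lemma~\ref{lem:op} and the bound $\max_j|g(\varrho_j)|\le(\log d)^\ell$. The proof now ends as on the sphere. \qed

\subsection{Proof of Theorem~\ref{thm:okq}}
Use Section~\ref{sec:dual} with $\lambda=a_>/a_\ell$. In this proof, $o(\cdot)$ and $O(\cdot)$ are meant in probability. Multiplying the two relations in \eqref{eq:fixed} shows that every limit point of $\tau_d$ solves \eqref{eq:tau}. Hence $\tau_d\to\tau$, and $\chi$ has a deterministic limit $\chi_*$ with
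\begin{equation}\label{eq:chi}
\lambda(1+\chi_*)=\sqrt{\gamma m_2}-\gamma m_0 .
\end{equation}

Let $\mathcal C=\R^M$ or $\R_+^M$. By homogeneity, $\hat b$ is the normalization of the minimizer $z^*$ over $\mathcal C$ of $J(z)=\cE_a(z)-2a_>\one^\top z$. Define
\[
Q_0(z)=\frac{a_\ell}D\|\bY^\top z\|^2+a_>\|z\|^2,\qquad Q_1(z)=\sum_{k\in I,\,k<\ell}a_kE_k(z),\qquad J_0(z)=Q_0(z)-2a_>\one^\top z .
\]
For $k\in I$, $N(d,k)E_k(z)$ is the squared norm of the component of $\bY^\top z$ in $\cH_k$. With Lemma~\ref{lem:gram}, this gives
\begin{equation}\label{eq:compare}
\cE_a(z)=(1+o(1))\big(Q_0(z)+Q_1(z)\big)\qquad\text{uniformly in }z\in\R^M.
\end{equation}

\paragraph{The vector $w$ almost minimizes $J_0$.}
Put $t_i=1-\hat u(\theta_i)$. By \eqref{eq:stat},
\[
J_0(z)-J_0(w)=Q_0(z-w)+2a_>\sum_i(z_i-w_i)(w_i-t_i).
\]
For real weights, $w_i=t_i$. For nonnegative weights, $w_i-t_i\ge0$ and $w_i(w_i-t_i)\le2\eta^2$. In both cases,
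\begin{equation}\label{eq:growth}
J_0(z)\ge J_0(w)+Q_0(z-w)-o(M)\qquad\text{for all }z\in\mathcal C.
\end{equation}

\paragraph{Correction of the low degrees.}
The unit sphere of $\Pi V$ is covered by $e^{o(D)}$ balls of radius $1/d$. By Lemma~\ref{lem:small}, w.h.p.\ $\|\bY h\|_1\ge cM\|h\|$ for all $h\in\Pi V$. By duality, each $y\in\Pi V$ is then equal to $\Pi\bY^\top z$ for some $z$ with $\|z\|_\infty\le\|y\|/(cM)$. Apply this to
\[
y=\Pi\bY^\top(w+\eta\one)=\lambda D\,\Pi\hat u+\eta\sum_i\Pi Y_i .
\]
Proposition~\ref{prop:dual}(a) and Lemma~\ref{lem:BL} give $\|y\|=O(Md^{-1/3})$, so $\|z\|_\infty\le\eta$ w.h.p. The vector $\tilde w=w+\eta\one-z$ then belongs to $\mathcal C$ and has $Q_1(\tilde w)=0$. By Lemma~\ref{lem:op}, $Q_0(\tilde w-w)=O(\eta^2M\log d)=o(M)$.

\paragraph{Conclusion.}
Proposition~\ref{prop:dual} gives $Q_0(w)=O(M)$. Since $J(z^*)\le0$, we also have $Q_0(z^*)+Q_1(z^*)=O(M)$. So \eqref{eq:compare} yields
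\[
J_0(z^*)+Q_1(z^*)=J(z^*)+o(M)\le J(\tilde w)+o(M)=J_0(w)+o(M).
\]
With \eqref{eq:growth}, we obtain
\begin{equation}\label{eq:close}
Q_0(z^*-w)+Q_1(z^*)=o(M).
\end{equation}
By \eqref{eq:w}, Proposition~\ref{prop:dual}(b) and \eqref{eq:close}, the empirical distribution of $z^*$ converges, together with its second moment, to the law of $\phi(\tau+G)/(\tau(1+\chi_*))$. Normalizing proves (i).

Lemma~\ref{lem:gram} and (i) give $M\sum_{k>\ell}c_{k,d}E_k(\hat b)\to c_>m_2/m_1^2$. By \eqref{eq:close}, $ME_k(\hat b)\to0$ for $k\in I\setminus\{\ell\}$. Finally, \eqref{eq:stat}, Proposition~\ref{prop:dual}(a) and \eqref{eq:close} give $E_\ell(z^*)/M\to\lambda^2/(\gamma\tau^2)$. After normalization, \eqref{eq:chi} gives
\[
ME_\ell(\hat b)\longrightarrow\frac{\lambda^2(1+\chi_*)^2}{\gamma m_1^2}=\frac{(\sqrt{m_2}-\sqrt\gamma\,m_0)^2}{m_1^2}.
\]
This proves (ii). \qed

\subsection{Proof of Corollary~\ref{cor:plateau}}
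Write $\cE_a(b)=\|\sum_jb_j\Psi(\theta_j)\|^2$, where $\Psi$ is the canonical feature map of $\sum_{k\ge1}a_{k,d}P_k$. The sums of $\Psi$ over the blocks are independent and centered. Their squared norms are deterministic, and at most $Cs$ by Lemma~\ref{lem:BL}. So $M\cE_a(\one/M)$ has a bounded second moment, and \eqref{eq:limit} with $c=a$ also holds in expectation.

Call this limit $e_\gamma$. Both factors in \eqref{eq:tau} are positive, so $m_2>\max(1/\gamma,\gamma/4)$. Hence $\tau\to\infty$ and $m_2/m_1^2\to1$ as $\gamma\to0$ or $\gamma\to\infty$. The second factor in \eqref{eq:tau} tends to $1$ in the first case and to $0$ in the second. Thus $e_\gamma\to a_\ell+a_>$ and $e_\gamma\to a_>$, respectively.

The optimal vector $\sum_jb_j\Psi(\theta_j)$ is unique, so its law is rotation invariant and its mean is zero. Averaging the optimal rules on $\lfloor n/m\rfloor$ independent groups of $m$ nodes therefore gives
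\[
e(n)\le\frac n{m\lfloor n/m\rfloor}\,e(m)
\]
for multiples $m\le n$ of $s$. If $M=o(d^\ell)$, take $m=M$ and $n\sim\gamma N(d,\ell)$, then let $\gamma\to0$. If $M/d^\ell\to\infty$, take $n=M$ and $m\sim\gamma N(d,\ell)$, then let $\gamma\to\infty$. \qed

\subsection{Proof of Corollary~\ref{cor:features}}
Let $f(\theta)=\sum_i\alpha_i\cos(r_i\langle\theta,x-y\rangle)$, and let $c_{k,d}$ be the squared norm of its projection on $\cH_k$. For weights of sum one, the addition formula gives
\[
\mathcal R(b)=\epsilon_R^2+\cE_c(b),\qquad\epsilon_R=\int f-\kappa_\sigma(x,y).
\]

\paragraph{The radial term.}
The radial integrand is $\bar f_d(\xi)=\sum_n(-t\xi/2)^n/(n!\,(d/2)_n)$, where $(\cdot)_n$ is the rising factorial \cite[Proposition 1]{BZM}. It is an average of cosines, so $|\bar f_d|\le1$. Differentiation gives $\bar f_d^{(n)}=(-t/2)^n\bar f_{d+2n}/(d/2)_n$. The monic orthogonal polynomial of degree $M_R$ has squared norm $M_R!\,(d/2)_{M_R}$. The error formula for Gaussian quadrature therefore gives
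\[
|\epsilon_R|\le\frac{M_R!}{(2M_R)!}\Big(\frac{t^2}{2d}\Big)^{M_R}.
\]
So $M\epsilon_R^2\to0$ in all three parts.

\paragraph{The two spectra.}
The Jacobi matrix of the radial rule is $(d/2)\mathrm{Id}+O(\sqrt d)$, so $\sigma r_i/\sqrt d\to1$. For a unit vector $e$, the variable $\sqrt d\langle\theta,e\rangle$ converges to $G$ with all moments, and its orthonormal polynomials converge to the normalized Hermite polynomials. Hence $c_{k,d}$ tends to the squared $k$-th Hermite coefficient of $\cos(\sqrt t\,G)$, which is $c_k$. Since $\|f\|^2$ converges to $\E\cos^2(\sqrt t\,G)$, Scheff\'e's lemma shows that $c$ is a spectrum. It vanishes on odd degrees.

Each monomial $z^k$ is a convex combination of the $P_j(z)$ with $j\le k$ of the same parity, and the coefficient of $P_k$ tends to $1$. So the kernel $\cosh(\langle\cdot,\cdot\rangle/\sigma_{\mathbb S}^2)$ has a spectrum supported on even degrees, with $a_k=\sigma_{\mathbb S}^{-2k}/k!$ there. Theorem~\ref{thm:okq} now gives (i).

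\paragraph{Optimality.}
Let $b^*$ minimize $\cE_c$. If $\sigma_{\mathbb S}^{-2}=t$, the spectra $a$ and $c$ have the same $\lambda$, so $\hat b$ and $b^*$ have the same limiting error. Any other bandwidth gives a different $\lambda$, hence a different $\tau$ and a different limit law of the weights. Then $M\|\hat b-b^*\|^2$ is bounded below w.h.p. By convexity and Lemma~\ref{lem:gram},
\[
\cE_c(\hat b)-\cE_c(b^*)\ge\cE_c(\hat b-b^*)\ge(c_>-o(1))\|\hat b-b^*\|^2 .
\]
This proves (ii).

For OMC, $M\,\E E_k(\one/M)=1+(d-1)P_k(0)$. This is $0$ for $k=2$, and $1+O(1/d)$ uniformly for $k\ge4$. So $M\,\E\mathcal R(\one/M)\to\sum_{k\ge4}c_k$. Corollary~\ref{cor:plateau} with $\ell=4$ gives the matching lower bound, which proves (iii). \qed

\section{Lemmata}

\subsection{The scalar equation}
\begin{lemma}\label{lem:scalar}
For both choices of $\phi$, the functions $m_2$ and $m_2/m_0^2$ increase strictly to infinity on $[0,\infty)$, and \eqref{eq:tau} has a unique positive solution. For $\phi(t)=t_+$, we have $m_2\ge1/2$, $m_2/m_0^2\ge2$ and $m_2/m_1^2\le\pi$.
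\end{lemma}
\begin{proof}
For $\phi(t)=t$, we have $m_0=1$ and $m_2=1+\tau^2$. For $\phi(t)=t_+$, we have $m_0=\Phi$, $m_1=\tau\Phi+\Phi'$, $m_2=\tau m_1+\Phi$, $m_1'=m_0$ and $m_2'=2m_1$. Hence
\[
(m_2/m_0^2)'=2\tau(\Phi^2-m_1\Phi')/\Phi^3 .
\]
The bracket equals $\frac14-\frac1{2\pi}>0$ at $0$ and has derivative $m_2\Phi'>0$. This proves monotonicity.

In both cases $m_0(0)=m_2(0)$, so the left-hand side of \eqref{eq:tau} vanishes at $0$. It is continuous, unbounded, nondecreasing, and strictly increasing where it is positive. This gives existence and uniqueness.

Finally, for $\phi(t)=t_+$, the Cauchy--Schwarz inequality gives $(m_2/m_1^2)'=2(m_1^2-m_0m_2)/m_1^3\le0$. The three stated bounds are the values at $\tau=0$.
\end{proof}

\subsection{A product inequality for orthogonal nodes}
The next inequality is a case of \cite{BCLM}. We include its proof, which follows \cite{CLL}.
\begin{lemma}\label{lem:BL}
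For $f\ge0$ and a block $B$, $\E\prod_{i\in B}f(\theta_i)\le\|f\|^s$. For square-integrable $f$, scalar or Hilbert-valued, $\Var\sum_{i\in B}f(\theta_i)\le2s\Var f(\theta_1)$.
\end{lemma}
\begin{proof}
Only $s=d$ needs a proof. By approximation, assume that $f$ is smooth and positive. Composing $f$ with a reflection reduces the claim to $SO(d)$. Let $X_{jk}$ generate right multiplication by rotations of the $(j,k)$ coordinate plane. The heat flow of $\sum_{j<k}X_{jk}^2$ preserves functions of the $i$-th column, and $X_{jk}$ annihilates them unless $i\in\{j,k\}$. Let $g_i$ be the flow started from $f(\theta_i)^2$. Integration by parts gives
\[
\partial_t\,\E\prod_i\sqrt{g_i}=\frac14\sum_{j<k}\E\Big[(X_{jk}\log g_j-X_{jk}\log g_k)^2\prod_i\sqrt{g_i}\Big]\ge0 .
\]
Each $g_i$ tends to $\|f\|^2$ as time tends to infinity, which proves the first claim. For the second, apply the first to $e^{\epsilon f}$ with $f$ bounded and centered, and compare the terms of order $\epsilon^2$. The general case follows by density and by summing over coordinates.
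\end{proof}

\subsection{The evaluation operator}
From now on $M\asymp D$. We use the matrix moment inequality of \cite[Theorem A.1]{CGT}. For independent positive semidefinite $n\times n$ matrices $A_i$ and $q\ge1$,
\begin{equation}\label{eq:rosenthal}
\Big(\E\Big\|\sum_iA_i\Big\|^q\Big)^{1/q}\le2\Big\|\sum_i\E A_i\Big\|+C(q+\log n)\Big(\E\max_i\|A_i\|^q\Big)^{1/q}.
\end{equation}

\begin{lemma}\label{lem:op}
For every fixed $q\ge1$, $(\E\|\bY\|^{2q})^{1/q}\le C_qD\log d$.
\end{lemma}
\begin{proof}
The Gram matrix of $(Y_i)_{i\in B}$ has diagonal entries $D$ and off-diagonal entries of modulus at most $D/(d-1)$. So $\sum_{i\in B}Y_i\otimes Y_i$ has norm at most $2D$. Its mean is $s\,\mathrm{Id}$. Apply \eqref{eq:rosenthal} to the sum over blocks.
\end{proof}

\begin{lemma}\label{lem:small}
Let $T$ be a deterministic set of unit vectors of $V$ that is covered by $e^{o(D)}$ balls of radius $(\log d)^{-\ell-2}$. Then w.h.p.\ $\sum_iu(\theta_i)_+\ge cM$ for all $u\in T$. The bound on the probability depends on $T$ only through the number of balls.
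\end{lemma}
\begin{proof}
For a unit vector $u\in V$, \eqref{eq:hyper} gives $\int u_+=\|u\|_1/2\ge c$. The Paley--Zygmund inequality then gives $\|e^{-u_+}\|\le e^{-2c_1}$ for a constant $c_1>0$. By Lemma~\ref{lem:BL} and Markov's inequality,
\[
\mathbb P\Big(\sum_iu(\theta_i)_+\le c_1M\Big)\le e^{-c_1M}.
\]
Choose a point of $T$ in each ball that meets $T$, and take a union bound. Inside one ball the sum varies by at most $2(\log d)^{-\ell-2}\sqrt M\,\|\bY\|$. This is $o(M)$ on the event $\|\bY\|\le(\log d)^{\ell+1}\sqrt D$, which holds w.h.p.
\end{proof}

\subsection{The Gram matrix of the high degrees}
For independent nodes the next lemma is essentially in \cite{GMMM}. We adapt a standard decoupling argument \cite{Ver} to blocks.
\begin{lemma}\label{lem:gram}
Let $c$ be a spectrum, $R=\sum_{k>\ell}c_{k,d}P_k$, and $\bR=(R(\langle\theta_i,\theta_j\rangle))_{i,j}$. Then $\E\|\bR-c_>\mathrm{Id}\|\to0$.
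\end{lemma}
\begin{proof}
We have $R(1)\to c_>$. For OMC, $\ell\ge3$ implies $|R(0)|\le Cd^{-2}$. So the block diagonal part of $\bR$ is $c_>\mathrm{Id}+o(1)$ in norm. Let $\bR'$ be the remaining part.

Its entries are $O_\prec(d^{-(\ell+1)/2})$. Indeed, $P_k(\langle\cdot,e\rangle)$ has squared norm $1/N(d,k)$. For a given moment $q\ge2$, apply \eqref{eq:hyper} to the degrees up to $k_0=\lceil q(\ell+1)\rceil$. The rest of the series is bounded and has squared norm $O(d^{-k_0})$, so its $L^q$ norm is $O(d^{-\ell-1})$.

Let $S$ and $S'$ be disjoint unions of blocks, and condition on the nodes of $S$. By the addition formula, each column of $\bR_{SS'}$ has second moment matrix
\[
\sum_{k>\ell}\frac{c_{k,d}^2}{N(d,k)}\big(P_k(\langle\theta_i,\theta_j\rangle)\big)_{i,j\in S}\preceq Cd^{-\ell-1}\bR_{SS}.
\]
Apply \eqref{eq:rosenthal} to $\sum_{B\subseteq S'}\bR_{SB}\bR_{BS}$, and then average over the nodes of $S$. This gives
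\begin{equation}\label{eq:decouple}
\big(\E\|\bR_{SS'}\|^{2q}\big)^{1/q}\le\frac Cd\big(\E\|\bR_{SS}\|^q\big)^{1/q}+C_q\log d\,\Big(\E\max_{B\subseteq S'}\|\bR_{SB}\|^{2q}\Big)^{1/q}.
\end{equation}
If $S$ is a single block, then $\|\bR_{SS}\|\le C$ and $\|\bR_{SB}\|^2\prec s^2d^{-\ell-1}\le d^{-2}$. So $\|\bR_{SS'}\|^2\prec1/d$ in this case. By transposition, this bounds the maximum in \eqref{eq:decouple} for general $S$. With $q=1$,
\[
\E\|\bR_{SS^c}\|^2\le Cd^{-1}\big(1+\E\|\bR'\|\big)+d^{-1+o(1)}.
\]
Now put each block in $S$ independently with probability $1/2$. The matrix $\bR'$ is twice the average over $S$ of the matrix with off-diagonal blocks $\bR_{SS^c}$ and $\bR_{S^cS}$ and zeros elsewhere. Hence $(\E\|\bR'\|)^2\le Cd^{-1}\E\|\bR'\|+d^{-1+o(1)}$, and $\E\|\bR'\|\to0$.
\end{proof}

\end{document}
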